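\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\sdot}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\avg}{avg}

\title{Privacy Amplification by Iteration Can Fail for Convex Losses\\
Lower Bounds for Clipped and Non-smooth Noisy SGD}
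\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the privacy of the \emph{last iterate} of Noisy SGD on convex losses. For smooth losses on a bounded domain, Altschuler and Talwar proved that the privacy loss stops growing once $\eta T\approx n$, where $\eta$ is the learning rate, $T$ the number of steps and $n$ the sample size. They left open what happens when gradients are clipped, as they are in practice. We show that their guarantee fails. There are smooth convex losses in dimension $O(\log n)$, on which clipping rescales each gradient by a factor $1-o(1)$, for which the privacy loss follows the composition bound until $\eta T=n^{2-\gamma}$, for any fixed $\gamma>0$. The match is asymptotically exact for full batches, and holds up to a constant factor for mini-batches of polynomial size. The exponent $2$ is optimal, because for $\eta T\gg n^2$ the output forgets the entire dataset.

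We also treat non-smooth convex losses without clipping, and show that composition remains tight for $n^2/\log^2 n$ steps. Both constructions build on the convex link function that Burla and Livni used to force empirical risk minimizers to overfit.
\end{abstract}

\section{Introduction}
A basic gap in private machine learning lies between what is analyzed and what is released. The standard analysis of Noisy SGD \cite{bst14,abadi16} composes the privacy cost of all the steps, as if every iterate were published. Usually only the final model is published, and one would hope to pay less for it.

For convex problems this hope has a solid basis. A gradient step on a smooth convex function is non-expansive, so later noise masks earlier differences between two runs. This is \emph{privacy amplification by iteration} \cite{fmtt18}. Altschuler and Talwar \cite{at22} determined its extent on bounded domains: the privacy loss grows during a burn-in period of about $n/\eta$ steps, and all further steps are free.

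The algorithm that is run in practice differs in one respect. A bound on the gradients is rarely known, so each per-example gradient is \emph{clipped} to a fixed norm. For generalized linear models this is harmless, since the clipped gradient is the gradient of another convex loss \cite{sstt21}. In general it need not be a gradient at all, and Altschuler and Talwar list clipping among their open questions. We can put the question as follows:
\begin{center}
Suppose the losses are smooth and convex, and their gradients are clipped.\\
Is the last iterate still more private than the trajectory?
\end{center}

There are reasons to expect a positive answer. Clipping preserves the direction of each gradient and only shortens it. Also, the known examples in which the last iterate leaks as much as the trajectory \cite{annamalai24,nasr25} use losses that copy the history of the run into the model, without regard to convexity. A convex loss looks like a poor tool for such a task.

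In this paper we show that the answer is negative. We construct smooth convex losses on which clipped Noisy SGD operates a \emph{counter}. The counter keeps the running sum of all the noisy contributions of one example, stays inside the unit ball, and survives the noise for almost $n^2/\eta$ steps. Throughout this period the last iterate reveals the sum, and the composition bound is attained. After $n^2/\eta$ steps amplification does occur, but then the output is nearly independent of the whole dataset. The clipping in our instance is very mild. If the threshold is raised by a factor $1+o(1)$ then no gradient is clipped, and the guarantee of \cite{at22} applies again.

Our starting point is a result about generalization. Burla and Livni \cite{bl26} showed that the unique empirical risk minimizer of a convex problem can overfit in linear dimension. Their main device is a \emph{link} function. This is a convex function of a message block and a code block, whose gradient in the code block is an arbitrary prescribed function of the message. We observe that clipping makes this device much more powerful. The code affects the norm of the gradient, and through the norm it rescales all the other coordinates. Averaging over a few examples then produces an essentially arbitrary vector field.

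\paragraph{Insights on non-smooth losses.}
The second assumption behind amplification is smoothness. Without it, the burn-in period in the analysis of Bravo, Flores-Mella and Guzm\'an \cite{bfg25} is longer by about $n^2$ steps. A discrete link function, close to the original one, shows that this delay is a property of the algorithm and cannot be removed by a better analysis.

\subsection{Related Work}
\paragraph{Amplification by iteration.}
The phenomenon was discovered by Feldman, Mironov, Talwar and Thakurta \cite{fmtt18}. Privacy bounds that converge as $T\to\infty$ were obtained for strongly convex losses in \cite{cys21,ys22} and for convex losses in \cite{at22}, together with a matching lower bound. Later work relaxes convexity or smoothness, or allows clipping \cite{ad23,kr24,cl25,bfg25}, at the price of weaker guarantees. On a bounded domain \emph{some} bound independent of $T$ always holds (see Proposition~\ref{prop:forget}). The issue is when such a bound starts to improve on composition, and this is what we determine.

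\paragraph{Lower bounds with a hidden state.}
Annamalai \cite{annamalai24} and Nasr et al.\ \cite{nasr25} showed that for unrestricted losses the last iterate can be as revealing as the trajectory. Cebere, Bellet and Papernot \cite{cbp25} audit the hidden-state model using crafted gradients. Song et al.\ \cite{sstt21} observed that the clipped gradients of a convex loss may fail to form a gradient field. We are not aware of an earlier lower bound for convex losses that goes past the burn-in period of \cite{at22}.

\paragraph{Encoding information with convex functions.}
Feldman \cite{feldman16} introduced maxima over codewords into lower bounds for stochastic convex optimization. Schliserman, Sherman and Koren \cite{ssk24} and Livni \cite{livni24} store the sample in the iterates of noiseless gradient descent, and \cite{ssk24} decodes it with a maximum of linear functions. The link function of \cite{bl26} performs such a decoding at the minimizer. In our setting the decoder works under noise, and in the main result it must also be smooth. The two counters that we implement are borrowed from electronics: a sigma-delta modulator and a chain of phase-locked frequency dividers.

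\section{Preliminaries and Setup}
Let $\W_d$ be the Euclidean unit ball in $\R^d$, and let $\Pi$ be the projection onto it. A dataset is a sequence $S=(z_1,\dots,z_n)$, and each example $z$ defines a loss $f(\cdot,z)$. Two datasets are \emph{neighbors} if they differ in one example. A loss is $L$-Lipschitz if its (sub)gradients on $\W_d$ have norm at most $L$, and $1$-smooth if its gradient is $1$-Lipschitz on $\W_d$.

\paragraph{Noisy SGD.}
Write $\clip(g)=g/\max\{1,\|g\|\}$. The algorithm starts at $w_0=0$, and for $t=1,\dots,T$ it sets
\begin{equation}\label{eq:sgd}
w_t=\Pi\big(w_{t-1}-\eta(\bar g_t+\xi_t)\big),\qquad
\bar g_t=\frac1b\sum_{i\in B_t}\clip\big(\nabla f(w_{t-1},z_i)\big).
\end{equation}
Here $B_t$ is a uniformly random subset of $[n]$ of size $b$, $\xi_t\sim N(0,\sigma^2I_d)$, and all of these are independent. The output is $w_T$. For $1$-Lipschitz losses clipping has no effect.

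\paragraph{Composition.}
We measure privacy by the R\'enyi divergence $D_\alpha$, $\alpha>1$, between the outputs on neighboring datasets \cite{mironov17}. We fix a privacy budget $\mu>0$ and calibrate the noise to it. Throughout the paper,
\begin{equation}\label{eq:calib}
\sigma=\frac{2\sqrt T}{\mu n},\qquad \sigma b\ge1,\qquad 0<\eta\le1 .
\end{equation}
The quantity $\sigma b$ is the usual noise multiplier. When $b=n$, the whole trajectory is $\mu$-Gaussian differentially private \cite{drs22}. That is, telling two neighbors apart is at least as hard as telling $N(\mu/2,1)$ from $N(-\mu/2,1)$, and in particular
\begin{equation}\label{eq:comp}
D_\alpha\le\alpha\mu^2/2 .
\end{equation}
When $b<n$, composition gives $D_\alpha=O(\alpha\mu^2)$ under the standard conditions for amplification by sampling, namely that $\sigma b$ exceeds an absolute constant and $\alpha$ is not too large \cite{abadi16,mtz19}. These bounds hold for all losses.

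\paragraph{Amplification by iteration.}
Suppose the losses are convex, $1$-smooth and $O(1)$-Lipschitz, and gradients are \emph{not} clipped. Under the same standard conditions, Altschuler and Talwar \cite{at22} show that the last iterate satisfies
\begin{equation}\label{eq:at}
D_\alpha=O\Big(\alpha\mu^2\cdot\min\Big\{1,\frac{n}{\eta T}\Big\}\Big).
\end{equation}
For Lipschitz convex losses that are not smooth, the bound of \cite{bfg25} is, up to a logarithmic factor,
\begin{equation}\label{eq:bfg}
D_\alpha=O\Big(\alpha\mu^2\cdot\min\Big\{1,\frac{n}{\eta T}+\frac{n^2}{T}\Big\}\Big).
\end{equation}
We use \eqref{eq:at} and \eqref{eq:bfg} only for comparison.

\paragraph{Exhausting the budget.}
Let $\Phi$ be the standard normal distribution function. We say that the last iterate \emph{exhausts the budget up to $\epsilon$} if there are neighbors $S_{+},S_{-}$ and a function $Q:\W_d\to\R$ such that
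\begin{equation}\label{eq:exhaust}
\sup_{c\in\R}\Big|\P_{S_\pm}\big(Q(w_T)\le c\big)-\Phi(c\mp\mu/2)\Big|\le\epsilon .
\end{equation}
In this case the threshold tests on $Q(w_T)$ achieve, up to $\epsilon$, the entire error trade-off between $N(\mu/2,1)$ and $N(-\mu/2,1)$. We call the example on which $S_+$ and $S_-$ differ the \emph{canary}.

\section{Main Results}
We show that \eqref{eq:at} does not survive clipping, and that the extra term in \eqref{eq:bfg} is necessary.

\subsection{Lower Bounds for Clipped Gradients}
\begin{theorem}\label{thm:clip}
Fix $\mu>0$ and $\gamma\in(0,1/2)$. There is a sequence $\epsilon_n\to0$ such that the following holds for all large $n$. Suppose that $b,\eta,T,\sigma$ satisfy \eqref{eq:calib} and
\[
b\ge n^{\gamma},\qquad T\le n^{1/\gamma},\qquad n\le\eta T\le n^{2-\gamma}.
\]
Then there are convex, $1$-smooth and $(1+\epsilon_n)$-Lipschitz losses on $\W_d$, with $d=O(\gamma^{-1}\log n)$, for which the last iterate of \eqref{eq:sgd} exhausts the budget up to $\epsilon_n$. With probability at least $1-\epsilon_n$, the projection is never active.
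\end{theorem}

The condition $\eta T\ge n$ places us after the burn-in period, which is where \eqref{eq:at} improves on composition. In terms of R\'enyi divergence we obtain the following.

\begin{corollary}\label{cor:renyi}
In the setting of Theorem~\ref{thm:clip}, for every fixed $\alpha>1$,
\[
D_\alpha\big(w_T(S_+)\,\|\,w_T(S_-)\big)\ge\alpha\mu^2/2-o(1).
\]
\end{corollary}

Indeed, by \eqref{eq:exhaust} the two laws of $Q(w_T)$ converge weakly to $N(\pm\mu/2,1)$, whose divergence is $\alpha\mu^2/2$. The corollary follows from data processing and the weak lower semicontinuity of $D_\alpha$ \cite{veh14}. \qed

\medskip
For full batches this matches \eqref{eq:comp}, including the constant. For example, take $b=n$, $\eta=1$ and $T=\lceil n^{1.9}\rceil$. Without clipping, the privacy loss on our instance is $O(\alpha\mu^2n^{-0.9})$ by \eqref{eq:at}. With clipping it is $\alpha\mu^2/2-o(1)$.

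The range of $\eta T$ in Theorem~\ref{thm:clip} is essentially the largest possible. This follows from a routine form of the shifting argument of \cite{fmtt18,at22}, which we include for completeness.

\begin{proposition}\label{prop:forget}
Assume \eqref{eq:calib} and $\eta T\ge1$. For arbitrary losses and \emph{any} two datasets $S,S'$ of size $n$,
\[
D_\alpha\big(w_T(S')\,\|\,w_T(S)\big)\le\frac{16\alpha}{\eta\sigma^2}=4\alpha\mu^2\cdot\frac{n^2}{\eta T}.
\]
\end{proposition}

Together, the two results show that clipping moves the onset of worst-case amplification from $\eta T\approx n$ to $\eta T=n^{2-o(1)}$. The datasets in Proposition~\ref{prop:forget} need not be neighbors. So when $\eta T\gg n^2$, the algorithm is private because it learns nothing.

\subsection{Extension to Non-smooth Losses}
In the next result the losses are $1$-Lipschitz, and clipping plays no role.

\begin{theorem}\label{thm:nonsmooth}
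Fix $\mu>0$. There is a sequence $\epsilon_n\to0$ such that the following holds for all large $n$. Suppose that $b,\eta,T,\sigma$ satisfy \eqref{eq:calib} and $n\le T\le n^2/\log^2n$. Then there are convex $1$-Lipschitz losses on $\W_d$, with $d=O(\log n)$, for which the last iterate of \eqref{eq:sgd} exhausts the budget up to $\epsilon_n$. This holds for every choice of subgradients.
\end{theorem}

The conclusion of Corollary~\ref{cor:renyi} holds here for the same reason. The term $n/(\eta T)$ in \eqref{eq:bfg} is already necessary for smooth losses \cite{at22}. Theorem~\ref{thm:nonsmooth} accounts for the other term, so the burn-in period for non-smooth convex losses is $n/\eta+n^2$ up to logarithmic factors.

\section{Discussion}
Amplification by iteration is often attributed to convexity. Our results show that it depends on the non-expansiveness of the update, and that convexity can be of no help once this property is perturbed. A privacy accountant that improves on composition for clipped gradients must therefore use more about the losses than convexity and smoothness. Our losses are designed for the purpose, and we make no claim that natural losses behave like them. Several questions remain.

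\paragraph{Small batches.}
Theorem~\ref{thm:clip} needs $b\ge n^\gamma$. Also, for $b<n$ we match composition only up to a constant factor, because our counter stores a sum and the optimal test for a subsampled mechanism is not linear. We do not know whether smooth convex losses can attain the exact subsampled trade-off curve.

\paragraph{Structured losses.}
Clipping is harmless for generalized linear models. It would be useful to know what happens for multi-class logistic regression, and for losses with a constant condition number.

\paragraph{The transition.}
A factor $n^{o(1)}$ separates Theorem~\ref{thm:clip} from Proposition~\ref{prop:forget}. We leave open its true size, and the location of the transition in a fixed dimension.

\section{Technical Overview}
This section explains the constructions informally. The proofs are in Sections~\ref{sec:clip}--\ref{sec:forget}.

Give the canary the loss $\pm w(1)$, and suppose first that all other losses vanish and that there is no projection. Then $w_T(1)$ is proportional to the sum of the canary's noisy contributions, and it exhausts the budget. The difficulty is that $|w_T(1)|\approx\eta T/n$, which does not fit in the ball after the burn-in period. We therefore use the other examples to move this sum, as it accumulates, into a compact memory that the noise cannot erase.

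\subsection{The link function}
For a message block $w^m$ and a code block $w^c$, Burla and Livni \cite{bl26} consider a function of the form
\[
p(w)=\max_{v}\big\{\gamma^m\sdot{v}{w^m}-\gamma^c\sdot{c(v)}{w^c}\big\}.
\]
It is convex for every map $v\mapsto c(v)$. When the first term dominates, the message determines the maximizer $v$, and the gradient in the code block is $-\gamma^cc(v)$. So a convex function can contain an arbitrary lookup table.

For non-smooth losses we let the table be the transition rule of a counter. The iterate holds a codeword $c_j$ for the current count $j$. The link reads $c_j$ and the sign $\iota$ of the first coordinate. One gradient step then subtracts $\iota$ units from that coordinate and replaces $c_j$ by $c_{j+\iota}$. The first coordinate stays small, and its sum with the count is preserved. A Huber term removes the noise from the codeword at each step.

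\subsection{Clipping a smooth link}
With smooth losses the iterate cannot jump between codewords, so we use a continuous link. Let $y$ be the message, let $x$ be a single code coordinate, and consider
\[
h(y,x)=\tfrac12\|y\|^2+\tfrac B2x^2\pm x\,A(y).
\]
For any smooth $A$, this function is convex near $x=0$ once $B$ is large, and its derivative in the code coordinate at $x=0$ is $\pm A(y)$. Now take signs $s,s'$, a small number $a$, and the loss
\[
s'X+s\,a\,y_\ell+a^2h(y,X/a),
\]
where the sign in $h$ is $ss'$. Its gradient has norm about $1+s'a\,\partial_xh$. Dividing by this norm changes the term $s\,a\,e_\ell$ of the gradient by about $-ss'a^2\,\partial_xh\cdot e_\ell$. When we average over the four choices of signs, the large terms cancel, and the $y$-part that remains is
\[
a^2\big(y-A(y)e_\ell\big)+O(a^3).
\]
Without normalization only the contraction $a^2y$ would remain. With it, and with one such quadruple for each coordinate $\ell$, we can prescribe the drift of $y$.

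\subsection{A counter made of gears}
We choose a drift under which $y$ consists of $k$ points, each moving near a unit circle. We call them gears. The first gear turns at a speed proportional to the canary's coordinate, which in turn relaxes toward zero. Every other gear is locked to half the angle of the previous one. The final positions then determine the total angle traveled by the first gear, for up to about $2^k$ turns. Noise of small amplitude cannot make a gear slip.

One obstacle remains. The canary contributes a drift of order $1/n$, and this can be far smaller than the errors in the expansion above. We remove the resulting bias by adding a small correction to the speed of the first gear. The correction creates a new error, which is smaller by a factor $n^{-\Omega(\gamma)}$, so a constant number of rounds is enough.

\section{Proof of Theorem~\ref{thm:clip}}\label{sec:clip}
All asymptotic notation refers to $n\to\infty$ with $\mu,\gamma$ fixed, uniformly over the admissible parameters. The canary is the last example. We write $z=\pm1$ for its sign in $S_\pm$, and $I_t=\mathbf 1\{n\in B_t\}$. Both theorems will follow from the next lemma.

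\begin{lemma}\label{lem:sum}
Assume \eqref{eq:calib}, $T\ge n$ and $b\to\infty$. Suppose that, for some numbers $\nu_n\to1$ and under both $S_+$ and $S_-$,
\[
Q(w_T)-\frac1{\sigma\sqrt T}\sum_{t=1}^T\Big(\xi_t(1)+\frac{\nu_nzI_t}{b}\Big)\longrightarrow0\quad\text{in probability.}
\]
Then \eqref{eq:exhaust} holds with $\epsilon=o(1)$.
\end{lemma}
\begin{proof}
The variable $\sum_t\xi_t(1)/(\sigma\sqrt T)$ is standard normal. The variable $\sum_tI_t/(b\sigma\sqrt T)$ has mean $\sqrt T/(n\sigma)=\mu/2$ and variance at most $1/(nb\sigma^2)\le\mu^2/(4b)$. So $Q(w_T)$ converges in law to $N(z\mu/2,1)$. The limit has a continuous distribution function, and hence the convergence of distribution functions is uniform.
\end{proof}

\subsection{The construction}
Set
\begin{equation}\label{eq:params}
k=\lceil\gamma^{-1}\log_2n\rceil,\qquad G=k^7,\qquad a^2=k^{12}\eta\Big(G^2\sigma^2+\frac1b\Big),\qquad\omega=a+\frac1b .
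\end{equation}
Then $2^k\ge T$. The notation $\tO(\cdot)$ hides factors $k^{O(1)}$. By \eqref{eq:calib} and the range of $\eta T$,
\begin{equation}\label{eq:small}
\frac{4}{\mu^2n}\le\eta\sigma^2\le\frac{4}{\mu^2n^{\gamma}},\qquad\text{and hence}\qquad\omega=\tO(n^{-\gamma/2}).
\end{equation}

\paragraph{Coordinates.}
Let $d=2k+2$. We identify $\R^{2k}$ with $\C^k$, and write
\[
(U,y,X)=kw+(0,y^0,0),\qquad y=(\zeta_1,\dots,\zeta_k)\in\C^k,\qquad y^0=(1,\dots,1)\in\C^k .
\]
We also use the rescaled variables $u=U/G$ and $x=X/a$. Note that $|u|\le1$ on $\W_d$. The real coordinates of $y$ are $y_1,\dots,y_{2k}$, with basis vectors $e_1,\dots,e_{2k}$. For $g\in\R^d$ we denote its three blocks by $g^U,g^y,g^X$. For a vector in $\C^k$ or in $\R^d$, the superscript $[1]$ denotes its complex component along $\zeta_1$. When the projection is inactive, a step of \eqref{eq:sgd} adds
\[
\Delta_t=-\eta k(\bar g_t+\xi_t)
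\]
to $(U,y,X)$. We define two sets in the variables $(u,y,x)$:
\begin{align*}
\K&=\{|u|\le1,\ |x|\le1,\ \tfrac14\le|\zeta_j|\le4\ \text{for all }j\},\\
\K_0&=\{|u|\le1,\ |x|\le k^{-3},\ \tfrac12\le|\zeta_j|\le2\ \text{for all }j\}.
\end{align*}

\paragraph{The gears.}
A \emph{correction} is a $C^\infty$ function $\tau:\K\to\R$ whose partial derivatives of orders $0$, $1$ and $2$ are bounded by $1/4$. Given a correction, define $V:\K\to\C^k$ by
\begin{equation}\label{eq:V}
V_j=\big(1-|\zeta_j|^2+\mathrm i\,\Omega_j\big)\zeta_j,\qquad
\Omega_1=u+\tau,\qquad
\Omega_j=\im\big(\zeta_{j-1}\bar\zeta_j^{\,2}\big)\quad(j\ge2).
\end{equation}

\paragraph{The link.}
Fix $C^\infty$ functions $\chi,\beta_0:\R\to[0,1]$. The function $\chi$ equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. The function $\beta_0$ equals $1$ on $[1/2,2]$ and is supported in $(1/4,4)$. Put $\beta(y)=\prod_j\beta_0(|\zeta_j|)$ and $A_\ell=2k\sdot{V+y}{e_\ell}$. For each of the $8k$ \emph{types} $(\ell,s,s')\in[2k]\times\{\pm1\}^2$, let
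\begin{align}
h_{\ell,s,s'}(u,y,x)&=\frac{u^2+\|y\|^2}{2}+k^5\sqrt{1+x^2}+ss'\beta(y)\int_0^x\chi(k^3r)\,A_\ell(u,y,r)\,dr,\label{eq:h}\\
F_{\ell,s,s'}(U,y,X)&=s'X+s\,a\,y_\ell+\frac{a^2}{G}\,h_{\ell,s,s'}\Big(\frac UG,\,y,\,\frac Xa\Big).\label{eq:F}
\end{align}
Because of the cutoffs, only the values of $A_\ell$ on $\K$ are used.

\paragraph{The datasets.}
There are three kinds of examples.
\begin{itemize}
\item A \emph{link} example of type $(\ell,s,s')$ has the loss $\frac{1+1/k}{k}F_{\ell,s,s'}(U,y,X)$.
\item A \emph{spring} example has the loss $\frac1k\cdot\frac{a^2}{G}k^5\sqrt{1+x^2}$.
\item The canary has the loss $z\,w(1)$, where $w(1)=U/k$.
\end{itemize}
The dataset $S_z$ contains $\lfloor(n-1)/(16k)\rfloor$ link examples of each type and one canary. All its other examples are springs. Let $q$ and $q'$ be the fractions of links and of springs. For large $n$, both lie in $[1/3,2/3]$. The gears will move at the rate
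\begin{equation}\label{eq:lambda}
\lambda=q\,\eta k\,a^2/G=q\,\eta\,a^2k^{-6}.
\end{equation}

\subsection{Four claims and the conclusion}
\begin{claim}\label{cl:reg}
For large $n$ and every correction, all the losses are convex, $1$-smooth and $(1+2/k)$-Lipschitz on $\W_d$. The clipped gradient of a link example is $g=\nabla F/\|\nabla F\|$, where $F$ is given by \eqref{eq:F}, and it satisfies $\|g^y\|+G|g^U|=O(a)$. The other gradients are unaffected by clipping.
\end{claim}

We write $\E_t$ for the expectation conditioned on the first $t-1$ steps.

\begin{claim}\label{cl:drift}
If $w_{t-1}$ corresponds to a point $(u,y,x)\in\K_0$, then
\[
\E_t\Delta_t^y=\lambda\big(V+\tO(a)\big),\qquad
\E_t\Delta_t^U=-\frac{\lambda U}{G^2}-\frac{z\eta k}{n}+\tO(\lambda a),\qquad
\frac{\E_t\Delta_t^X}{a}=-\frac{q'\eta\,x}{k\sqrt{1+x^2}}+\tO(\eta a).
\]
\end{claim}

Let $\hat g_t$ be the contribution of the link examples to $\bar g_t$, so that $\bar g_t^y=\hat g_t^y$ and $\bar g_t^U=\hat g_t^U+zI_t/b$. With $\zeta_1$ evaluated at time $t-1$, define
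\begin{equation}\label{eq:Y}
Y_t=\Arg\Big(1-\frac{\eta k\,\hat g_t^{[1]}}{\zeta_1}\Big)-\eta k\,G\,\hat g_t^U .
\end{equation}
This is the change that the links cause in the sum of $GU$ and the angle of the first gear.

\begin{claim}\label{cl:calib}
For large $n$ there is a correction, independent of $z$, such that $|\E_tY_t|\le\lambda/n^2$ whenever $w_{t-1}$ corresponds to a point of $\K_0$.
\end{claim}

We fix this correction. Let $\varphi_j$ be the total angle traveled by $\zeta_j$. It starts at $0$, and in each step it increases by the principal argument of the ratio between the new and the old value of $\zeta_j$. For $j\ge2$, let $\delta_j=\varphi_{j-1}-2\varphi_j$. We call a time \emph{good} if
\begin{equation}\label{eq:good}
|U|\le1,\qquad|x|\le k^{-3},\qquad\big||\zeta_j|-1\big|\le\tfrac1{50}\ \ (j\ge1),\qquad|\delta_j|\le\tfrac12\ \ (j\ge2).
\end{equation}
At a good time the state lies in $\K_0$.

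\begin{claim}\label{cl:confine}
With probability $1-o(1)$, all the times $0,\dots,T$ are good, the projection is never active, and every step moves every $\zeta_j$ by $o(1)$.
\end{claim}

We first deduce the theorem, and prove the claims afterwards.

\paragraph{Reading the counter.}
Consider the event of Claim~\ref{cl:confine}, and evaluate all quantities at time $T$. By the definition of $\delta_j$,
\[
\varphi_1=2^{k-1}\varphi_k+\sum_{j=2}^k2^{j-2}\delta_j .
\]
Since $|\varphi_1|\le T\le2^k$, we get $|\varphi_k|\le5/2<\pi$. Therefore $\varphi_k=\Arg\zeta_k$ and $\delta_j=\Arg(\zeta_{j-1}\bar\zeta_j^{\,2})$, so $\varphi_1$ is a fixed function of $w_T$. There is thus a function $Q$ that satisfies, on this event,
\[
Q(w_T)=-\frac{U+\varphi_1/G}{\eta k\,\sigma\sqrt T}.
\]

\paragraph{The counter holds the sum.}
On the same event, the increment of $\varphi_1$ at step $t$ is the first term of \eqref{eq:Y} plus
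\[
Y'_t=\Arg\Big(1-\frac{\eta k\,\xi_t^{[1]}}{\zeta_1-\eta k\,\hat g_t^{[1]}}\Big).
\]
Summing the increments of $U+\varphi_1/G$ gives
\begin{equation}\label{eq:account}
Q(w_T)=\frac1{\sigma\sqrt T}\sum_{t=1}^T\Big(\xi_t(1)+\frac{zI_t}{b}\Big)-\frac{1}{G\eta k\,\sigma\sqrt T}\sum_{t=1}^T(Y_t+Y_t').
\end{equation}
To bound the last term, redefine $Y_t=Y'_t=0$ if time $t-1$ is not good. This changes nothing on our event, and we no longer condition on that event.

Given the past and $B_t$, the variable $Y'_t$ is symmetric, because $\xi_t^{[1]}$ is an isotropic Gaussian in the plane. Since $|\Arg(1-v)|\le\pi|v|$, its second moment is $O(\eta^2k^2\sigma^2)$. Next, $Y_t$ is an $O(\eta k)$-Lipschitz function of $(\hat g_t^{[1]},G\hat g_t^U)$. By Claim~\ref{cl:reg}, this pair is an average of $b$ vectors of norm $O(a)$, sampled without replacement. So $Y_t$ has conditional variance $O(\eta^2k^2a^2/b)$.

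By Claim~\ref{cl:calib} and $\lambda\le\eta k$, the conditional means contribute at most $\sqrt T/(n^2\sigma)=\mu/(2n)$ to the last term of \eqref{eq:account}. What remains is a martingale. By \eqref{eq:params} and $\sigma b\ge1$, its variance is
\[
O\Big(\frac1{G^2}+\frac{a^2}{bG^2\sigma^2}\Big)
=O\Big(\frac1{G^2}+\frac{k^{12}}{b}+\frac{k^{12}}{G^2b^2\sigma^2}\Big)=o(1).
\]
Lemma~\ref{lem:sum} and Claim~\ref{cl:reg} now give Theorem~\ref{thm:clip}. \qed

\subsection{Proof of Claim~\ref{cl:reg}}
Let $\psi$ be the last term of \eqref{eq:h}. All partial derivatives of $\beta A_\ell$ of order at most $2$ are $O(k)$, and the integrand vanishes for $|r|\ge2k^{-3}$. Hence the Hessian of $\psi$ has the following blocks.
\begin{itemize}
\item The $(u,y)$ block has entries $O(k^{-2})$, and so it has norm $O(1/k)$.
\item The block that mixes $x$ with $(u,y)$ has norm $O(k^{3/2})$.
\item The entry $\partial_x^2\psi$ is $O(k^4)$.
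\end{itemize}
The last two vanish when $|x|\ge2k^{-3}$. So the $(u,y)$ block of $\nabla^2h$ is at least $I/2$ everywhere, and $\nabla^2h\succeq0$ when $|x|\ge2k^{-3}$. When $|x|\le2k^{-3}$ we have $\partial_x^2h\ge k^5/2$, and the Schur complement is at least $k^5/2-O(k^3)>0$. Thus $h$ is convex on $\{|u|\le1\}$, and the link losses are convex on $\W_d$.

On $\W_d$, all first and second derivatives of $h$ are $\tO(1)$. We have
\begin{equation}\label{eq:gradF}
\nabla F=\Big(\frac{a^2}{G^2}\,\partial_uh,\ \ s\,a\,e_\ell+\frac{a^2}{G}\nabla_yh,\ \ s'+\frac aG\,\partial_xh\Big),
\end{equation}
and so $\|\nabla F\|=1+\tO(a)$. The gradient of a link loss with respect to $w$ is $(1+1/k)\nabla F$. By \eqref{eq:small} its norm lies in $(1,1+2/k]$, so clipping normalizes it. The bound on $g^y$ and $g^U$ follows from \eqref{eq:gradF}.

For smoothness, $\partial_X^2F=\partial_x^2h/G=O(k^{-2})$, and the other second derivatives of $F$ are $\tO(a)$. The Hessian with respect to $w$ is $(k+1)\nabla^2F$, which has norm $O(1/k)$. A spring loss is convex, its gradient has norm at most $ak^{-2}$, and its Hessian has norm at most $1/k$. The canary's loss is linear, with a gradient of norm $1$. \qed

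\subsection{Proof of Claim~\ref{cl:drift}}
We derive the expansion in a form that will also serve for Claim~\ref{cl:calib}. In \eqref{eq:gradF}, replace $\nabla h$ by a free variable $J=(J^u,J^y,J^x)$ with $\|J\|_\infty\le k^6$. The squared norm of the resulting vector is the polynomial $1+2s'aJ^x/G+\tO(a^2)$. Its inverse square root is $1-s'aJ^x/G+\tO(a^2)$. So the normalized vector $g$ satisfies
\begin{equation}\label{eq:expand}
g^y=s\,a\,e_\ell+\frac{a^2}{G}\big(J^y-ss'J^xe_\ell\big)+\tO(a^3),\qquad
Gg^U=\frac{a^2}{G}J^u+\tO(a^3),\qquad
g^X=s'+\tO(a^2).
\end{equation}
Each remainder is a smooth function of $J$, and its partial derivatives of any fixed order obey the same bound.

Let $h^\circ$ be the function on $\K$ obtained from \eqref{eq:h} by replacing $\beta$ and $\chi$ with $1$. Then $\|\nabla h^\circ\|_\infty\le k^6$ on $\K$, and $\nabla h=\nabla h^\circ$ on $\K_0$. Write $\avg$ for the average over the $8k$ types. For each $\ell$, the signs $s$, $s'$ and $ss'$ average to zero. Since $\partial_xh^\circ=k^5x/\sqrt{1+x^2}+ss'A_\ell$, we obtain the following identities on $\K$:
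\begin{equation}\label{eq:key}
\avg\,\partial_uh^\circ=u,\qquad
\avg\big(\nabla_yh^\circ-ss'\,\partial_xh^\circ\,e_\ell\big)=y-\frac1{2k}\sum_{\ell=1}^{2k}A_\ell\,e_\ell=-V .
\end{equation}
Now $\E_t\bar g_t$ is the average clipped gradient over the dataset. By \eqref{eq:expand} and \eqref{eq:key}, the links contribute
\[
q\Big(\frac{a^2u}{G^2}+\tO(a^3),\ \ -\frac{a^2}{G}V+\tO(a^3),\ \ \tO(a^2)\Big).
\]
The springs contribute $q'ak^{-2}x/\sqrt{1+x^2}$ to the $X$ block, and the canary contributes $z/n$ to the $U$ block. Multiplying by $-\eta k$ and using \eqref{eq:lambda} proves the claim. \qed

\subsection{Proof of Claim~\ref{cl:calib}}
Let $\mathbf J$ be a list of free variables $J$ as above, one for each type. Substitute the corresponding normalized vectors into \eqref{eq:Y}, and let $M(\zeta_1,\mathbf J)$ be the average of the result over all batches. This function is defined for $1/4\le|\zeta_1|\le4$ and $\|\mathbf J\|_\infty\le k^6$. It depends on neither $\tau$ nor $z$.

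We expand $M$. Put $v=\eta k\,\hat g^{[1]}/\zeta_1=\tO(\eta a)$, and use the power series
\[
\Arg(1-v)=-\im\Big(v+\frac{v^2}2+\frac{v^3}{3}+\cdots\Big).
\]
By \eqref{eq:expand}, $\hat g^{[1]}=a\bar e+\tO(a^2)$. Here $\bar e$ is the batch average of the numbers $s\,e_\ell^{[1]}$, where examples that are not links count as zero. These numbers have modulus at most $1$ and mean zero over the dataset, so $\E|\bar e|^2\le1/b$. Hence the terms of degree at least $2$ in the series contribute $\tO(\eta^2a^2\omega)=\tO(\lambda\omega)$ to $M$. Applying \eqref{eq:expand} to the linear term and to $\hat g^U$, we get
\begin{equation}\label{eq:M}
\frac{M(\zeta_1,\mathbf J)}{\lambda}
=-\avg\Big[\im\frac{(J^y-ss'J^xe_\ell)^{[1]}}{\zeta_1}+J^u\Big]+N(\zeta_1,\mathbf J),
\end{equation}
where $N=\tO(\omega)$. The partial derivatives of $N$ of any fixed order are also $\tO(\omega)$. This is because $\bar e$ does not depend on $(\zeta_1,\mathbf J)$, the function $1/\zeta_1$ has bounded derivatives, and the remainders in \eqref{eq:expand} keep their bounds under differentiation.

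Let $\mathbf J[\tau]$ be the list of the gradients $\nabla h^\circ$, viewed as a function on $\K$. By \eqref{eq:key} and \eqref{eq:V}, at $\mathbf J=\mathbf J[\tau]$ the first term of \eqref{eq:M} equals $\im(V_1/\zeta_1)-u=\tau$. So on $\K_0$,
\begin{equation}\label{eq:bias}
\E_tY_t=\lambda\big(\tau+N(\zeta_1,\mathbf J[\tau])\big).
\end{equation}
Define functions on $\K$ by
\[
\tau_0=0,\qquad\tau_{i+1}=-N(\zeta_1,\mathbf J[\tau_i]).
\]
Let $\|\cdot\|_m$ be the largest absolute value on $\K$ of a partial derivative of order at most $m$. By \eqref{eq:V} and \eqref{eq:h}, the map $\tau\mapsto\mathbf J[\tau]$ is affine, and for every fixed $m$,
\[
\|\mathbf J[0]\|_m=\tO(1),\qquad\|\mathbf J[\tau]-\mathbf J[\tau']\|_m\le\tO(1)\,\|\tau-\tau'\|_{m+1}.
\]
By the chain rule and induction on $i$, we have $\|\tau_i\|_m=\tO(\omega)$ for all fixed $i$ and $m$. In particular, for large $n$ each $\tau_i$ is a correction, so $\|\mathbf J[\tau_i]\|_0\le k^6$ and the next function is well defined.

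Now write $\tau_{i+1}-\tau_i$ as the integral of $-\nabla_{\mathbf J}N$ along the segment from $\mathbf J[\tau_{i-1}]$ to $\mathbf J[\tau_i]$. The product and chain rules give
\[
\|\tau_{i+1}-\tau_i\|_m\le\tO(\omega)\,\|\tau_i-\tau_{i-1}\|_{m+1}.
\]
Hence $\|\tau_{i+1}-\tau_i\|_0=\tO(\omega^{i+1})$. Take $i=\lceil6/\gamma\rceil$ and $\tau=\tau_i$. The number of rounds and the number of derivatives used depend only on $\gamma$, and so do the hidden powers of $k$. By \eqref{eq:bias} and \eqref{eq:small},
\[
|\E_tY_t|=\lambda|\tau_i-\tau_{i+1}|=\lambda\cdot\tO(n^{-3})\le\lambda/n^2 .
\]
This proves the claim. \qed

\subsection{Proof of Claim~\ref{cl:confine}}
Let $t^\star$ be the first time that is not good. We consider only steps $t\le\min\{t^\star,T\}$, and we set all noise terms to zero afterwards.

\paragraph{Noise.}
Hoeffding's bound on the moment generating function holds for sampling without replacement \cite{hoeffding63}. We combine it with Claim~\ref{cl:reg}, and use $1/b\le\sigma$ for the canary. Conditioned on the past, the $U$ coordinate and each $y$ coordinate of $\Delta_t-\E_t\Delta_t$ are then sub-Gaussian with variance proxy
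\[
v_1=O\big(\eta^2k^2(\sigma^2+a^2/b)\big).
\]
Similarly, $(\Delta_t^X-\E_t\Delta_t^X)/a$ has variance proxy $v_2=O(\eta^2k^2(\sigma^2+1/b)/a^2)$. By \eqref{eq:params} and \eqref{eq:lambda},
\begin{equation}\label{eq:noise}
\frac{k^2v_1}{\lambda}=O\Big(\frac{1}{k^2G^2}+\frac{k^{10}}b\Big)=o(G^{-2}),\qquad v_2=O(\eta k^{-10}).
\end{equation}
We also apply to $\Delta_t^y-\E_t\Delta_t^y$ the differentials of $|\zeta_j|$ and of $\delta_j$ at time $t-1$. These are predictable linear functionals with $O(1)$ bounded coefficients. After adjusting the constant in $v_1$, the results have variance proxy $v_1$ as well.

Altogether we have $O(k)$ martingale difference sequences. By a union bound, with probability $1-O(kT^2e^{-k^2/2})=1-o(1)$, the sum of each sequence over every interval of $L$ steps is at most $k\sqrt{vL}$ in absolute value, where $v$ is its variance proxy. We assume this event from now on.

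\paragraph{Single steps.}
Take $L=1$, and use Claim~\ref{cl:drift} and \eqref{eq:noise}. Before projection, a step moves $U$ by $o(1)$, it moves $x$ by $O(k^{-4})$, and it moves each $\zeta_j$ by $O(\lambda+k\sqrt{v_1})=o(\sqrt\lambda)$. The resulting point has $\|w\|=O(k^{-1/2})$, so the projection is inactive. Moreover, the second-order Taylor terms in the increments of $|\zeta_j|$ and $\delta_j$ are $o(\lambda)$. By Claim~\ref{cl:drift} and \eqref{eq:V}, these increments equal their noise terms plus, respectively,
\[
\lambda\big((1-|\zeta_j|^2)|\zeta_j|+o(1)\big)\qquad\text{and}\qquad\lambda\big(\Omega_{j-1}-2\Omega_j+o(1)\big).
\]

\paragraph{Restoring drift.}
Let $Z$ be one of the quantities in \eqref{eq:good}. We claim that when $\rho_1\le|Z|\le\rho_2$, the increment of $Z$ without its noise term points toward zero and has size at least $\kappa$, with the following values:
\[
\begin{array}{c|cccc}
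Z&\rho_1&\rho_2&\kappa&v\\\hline
U&1/2&1&\lambda/(4G^2)&v_1\\
x&k^{-3}/2&k^{-3}&\eta k^{-4}/10&v_2\\
|\zeta_j|-1&1/100&1/50&\lambda/100&v_1\\
\delta_j&2/5&1/2&\lambda/5&v_1
\end{array}
\]
The first two rows follow from Claim~\ref{cl:drift}. For the first, the canary's drift is negligible, because \eqref{eq:params} and \eqref{eq:small} give
\[
\frac{\eta k/n}{\lambda/G^2}=\frac{G^3}{q\,a^2n}\le\frac{G}{q\,k^{12}\,\eta\sigma^2n}=O(k^{-5}).
\]
For the third row, $|1-|\zeta_j|^2|\,|\zeta_j|\ge0.019$ in the given range. For the last row, note that $\Omega_j=|\zeta_{j-1}||\zeta_j|^2\sin\delta_j$ for $j\ge2$, and that $|\Omega_1|\le1/G+1/4$. So at a good time $|\Omega_{j-1}|\le1.02^3\sin\frac12<0.51$. If $\delta_j\ge2/5$, then $2\Omega_j\ge2\cdot0.98^3\sin\frac25>0.73$. The case $\delta_j\le-2/5$ is symmetric.

\paragraph{No exit.}
Suppose that $t^\star\le T$, and say that $Z>\rho_2$ at time $t^\star$; the other sign is the same. Initially $Z=0$, so there is a last time $t'<t^\star$ at which $Z\le\rho_1$. At time $t'+1$ we have $Z\le\rho_1+o(\rho_2)$. Each of the remaining $L=t^\star-t'-1$ steps starts with $Z\in(\rho_1,\rho_2]$. So at time $t^\star$,
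\[
Z\le\rho_1+o(\rho_2)+k\sqrt{vL}-\kappa L\le\rho_1+o(\rho_2)+\frac{k^2v}{4\kappa}.
\]
By \eqref{eq:noise}, $k^2v/\kappa=o(\rho_2)$ in every row of the table. Hence $Z<\rho_2$, which is a contradiction. \qed

\section{Proof of Theorem~\ref{thm:nonsmooth}}\label{sec:nonsmooth}
Choose unit vectors $c_j\in\R^k$, for $|j|\le T+1$, such that $|\sdot{c_i}{c_j}|\le1/10$ whenever $i\ne j$. Normalized random sign vectors show that this is possible with $k=O(\log T)=O(\log n)$. Let $H$ be the Huber function
\[
H(v)=\begin{cases}\|v\|^2/2,&\|v\|\le1/20,\\ \|v\|/20-1/800,&\text{otherwise.}\end{cases}
\]
It is convex, nonnegative and $\frac1{20}$-Lipschitz. Our link function is
\[
p(U,y)=\max_{|j|\le T,\ \iota\in\{\pm1\}}\Big\{\iota\,U+\sdot{c_j-c_{j+\iota}}{y}+H(y-c_j)\Big\},\qquad(U,y)\in\R\times\R^k .
\]
It is convex and $4$-Lipschitz. Set $\kappa=(\log n)^{-1/4}$ and $d=k+1$, and use the coordinates $(U,y)=w/(\eta\kappa)+(\frac12,c_0)$. For $z\in\{-1,0,1\}$, let
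\[
f(w,z)=(1-4\kappa)\,z\,w(1)+\eta\kappa^2\,p(U,y).
\]
For large $n$, these losses are convex and $1$-Lipschitz. In $S_\pm$ the canary has $z=\pm1$, and all the other examples have $z=0$. When the projection is inactive, the update is
\begin{equation}\label{eq:nsupdate}
(U_t,y_t)=(U_{t-1},y_{t-1})-\nabla p(U_{t-1},y_{t-1})-\frac1\kappa\Big(\xi_t+\frac{(1-4\kappa)zI_t}{b}\,(1,0)\Big).
\end{equation}
By \eqref{eq:calib}, $1/b\le\sigma=O(1/\log n)$. By Gaussian concentration, with probability $1-o(1)$ we have $\max_t\|\xi_t\|=O(\sigma\sqrt{\log n})=o(\kappa)$. So we may assume that the last term of \eqref{eq:nsupdate} has norm at most $1/20$ for all $t$.

\begin{claim}\label{cl:counter}
Almost surely on this event, the projection is never active, and for every $t\le T$ there is an integer $j_t$ such that $|j_t|\le t$, $\|y_t-c_{j_t}\|\le1/20$, $|U_t|\le2$ and
\[
U_t+j_t=\frac12-\frac1\kappa\sum_{r=1}^t\Big(\xi_r(1)+\frac{(1-4\kappa)zI_r}{b}\Big).
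\]
\end{claim}

The claim implies the theorem. Distinct codewords are more than $1$ apart, so $y_T$ determines $j_T$. We then apply Lemma~\ref{lem:sum} to $Q(w_T)=-\kappa(U_T+j_T-\frac12)/(\sigma\sqrt T)$.

\paragraph{Proof of Claim~\ref{cl:counter}.}
We use induction on $t$, starting from $j_0=0$. Let $t<T$, and write $j=j_t$. For either sign $\iota$,
\[
0.8\le\sdot{c_j-c_{j+\iota}}{y_t}\le1.2 .
\]
For every $j'\ne j$,
\[
\sdot{c_{j'}-c_{j'+\iota}}{y_t}+H(y_t-c_{j'})\le0.1+0.1+0.1+\frac{2.05}{20}<0.8 .
\]
So every maximizer in the definition of $p$ has index $j$. Moreover, if $|U_t|>0.2$ then the maximizing $\iota$ is the sign of $U_t$. There is no tie between the two signs at $t=0$, because $U_0=1/2$. At later times a tie has probability zero, because it confines the unprojected iterate, which has a density, to one of finitely many hyperplanes.

Hence $p$ is differentiable at $(U_t,y_t)$. Since $\nabla H(y_t-c_j)=y_t-c_j$, its gradient is
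\[
\nabla p(U_t,y_t)=(\iota,\ y_t-c_{j+\iota}).
\]
By \eqref{eq:nsupdate}, the next point is $(U_t-\iota,\,c_{j+\iota})$ plus the last term of \eqref{eq:nsupdate}. We set $j_{t+1}=j+\iota$. This gives the bound on $y_{t+1}$ and the identity for $U_{t+1}+j_{t+1}$. Also $|U_t-\iota|\le1.2$, so $|U_{t+1}|\le2$. Finally, the new point has $\|w\|\le5\eta\kappa<1$ for large $n$, so the projection is inactive. \qed

\section{Proof of Proposition~\ref{prop:forget}}\label{sec:forget}
Let $K=\lceil1/\eta\rceil$, so that $K\le T$ and $1\le\eta K\le2$. Let $w_t$ and $w'_t$ be the runs on $S$ and $S'$, with the same batches. The quantity $\exp((\alpha-1)D_\alpha)$ is jointly convex, so it is enough to prove the bound after conditioning on the batches and on $(w_{T-K},w'_{T-K})$.

Let $\xi_t$ and $\bar g'_t$ be the noise and the batch gradient of the run on $S'$. Define an auxiliary run $\tilde w_t$ on $S$, with batch gradients $\tilde g_t$. It starts at $\tilde w_{T-K}=w_{T-K}$ and uses the noise
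\[
\tilde\xi_t=\xi_t+(\bar g_t'-\tilde g_t)+\frac{\tilde w_{t-1}-w'_{t-1}}{\eta\,(T-t+1)}.
\]
Before projection, step $t$ multiplies the difference $\tilde w-w'$ by $1-1/(T-t+1)$. Since $\Pi$ is non-expansive, $\|\tilde w_t-w'_t\|\le2(T-t)/K$, and in particular $\tilde w_T=w'_T$. It also follows that $\|\tilde\xi_t-\xi_t\|\le2+2/(\eta K)\le4$.

The shift $\tilde\xi_t-\xi_t$ is determined by the earlier $\xi$'s, and so, by induction, by the earlier $\tilde\xi$'s. The outputs $w'_T$ and $w_T$ are thus distributed as the same function of two noise sequences. One is a sequence of $K$ Gaussians with adaptive shifts of norm at most $4$, and the other is the unshifted sequence. Data processing and adaptive composition \cite{mironov17} give
\[
D_\alpha(w'_T\,\|\,w_T)\le K\cdot\frac{16\alpha}{2\sigma^2}\le\frac{16\alpha}{\eta\sigma^2}.
\]
Substituting the value of $\sigma$ from \eqref{eq:calib} completes the proof. \qed

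\end{document}
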